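\documentclass[10pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lmf}{\lambda_{\rm mf}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{A $\log\log\log N/\log N$ law for the linear stability of periodic synchrony in fully connected networks of neurons with noisy gap junctions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}
We determine how the stability of synchrony depends on the size $N$ of a large network of identical spiking neurons. The network is fully connected by gap junctions. As in the model of Baladron, Fasoli, Faugeras and Touboul, the maximum conductances are perturbed by one white noise per postsynaptic neuron. We include no other noise. We prove that the transverse Lyapunov exponent of a periodic synchronous solution is
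\[
\lambda_N=\Lambda(1)+\kappa\,\frac{\log\log\log N+O(1)}{\log N},\qquad \kappa=\Lambda'(1)-\Lambda(1)>0,
\]
where $\Lambda$ is the moment Lyapunov function of one neuron in the mean field. We assume that the linearized neuron is analytic in time, and is controllable and observable through its membrane potential. This covers all periodic orbits of the FitzHugh-Nagumo model, and those of the Hodgkin-Huxley model along which the three gates have distinct mean relaxation rates. The limit is thus approached from above. For tonically spiking neurons and mean conductances slightly above the limiting threshold, synchrony is linearly unstable over a long range of sizes and stable in all larger networks, and we locate the crossover. The same law holds for the random multiplier model of globally coupled maps when the multipliers are centered, with a continuous density and finite moments. In that case it disproves a predicted correction of the form $-c/\log N$.

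\medskip
\noindent
{\bf AMS 2020 subject classification:} 37H15, 60H10, 60K35, 92B20, 92B25

\medskip
\noindent
{\bf Keywords and phrases:} Finite-size effects, Synchronization, Gap junctions, Lyapunov exponents, Products of random matrices, Hodgkin-Huxley neurons, FitzHugh-Nagumo neurons.

\section{Introduction}\label{sec:intro}
Electrical synapses pull the membrane potentials of connected cells towards one another, and allow whole assemblies of neurons to fire together. Their conductances fluctuate. Baladron, Fasoli, Faugeras and Touboul~\cite{BFFT} built such fluctuations into networks of Hodgkin-Huxley and FitzHugh-Nagumo neurons by adding a white noise to the maximum conductances, and derived the mean-field limit (see also~\cite{BFT}). They work out the case of chemical synapses, for which their simulations suggest that a hundred neurons already behave like the limit on bounded time intervals. Their model of gap junctions has a special feature: the noise multiplies a difference of potentials, so it switches itself off when the neurons agree. Exact synchrony therefore survives this noise. We ask how its stability depends on the number of neurons. How quickly does it settle to its limit, and can a finite network be harder to synchronize than all sufficiently large ones?

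\medskip

Mathematically, this is a question about the top Lyapunov exponent of a product of large random matrices, which are close to block diagonal and are coupled only through an average. Physicists met such products in globally coupled maps. Takeuchi, Chat\'e, Ginelli, Politi and Torcini~\cite{TCGPT} argued that the exponent tends to a value larger than that of a single unit, and that it does so from below, with a correction $-c/\log N$. Velasco, L\'opez and Paz\'o~\cite{VLP} found other behaviors for positive multipliers, and noted that the law for multipliers of both signs remained to be determined. Perturbations of synchrony sum to zero over the network, so they always have both signs and can cancel.

\medskip

In this article we find the exact order and the leading constant of the correction. We consider one fully connected population, with no noise other than that of the conductances, and a periodic synchronous solution satisfying the analyticity and nondegeneracy assumptions (H1) and (H2) of section~\ref{sec:setting}. Stability always means almost sure linear stability. Our contributions are the following.
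\begin{enumerate}
\item We prove that the transverse exponent exceeds its limit by $\kappa(\log\log\log N+O(1))/\log N$, with a constant $\kappa>0$ determined by a single neuron (theorem~\ref{thm:main}). The limit itself is the first-moment growth rate suggested by~\cite{TCGPT,VLP}; our subject is the correction.
\item We deduce that, for tonically spiking neurons whose voltage-clamped dynamics is stable, stability need not be monotone in the size. For strong noise and an interval of mean conductances, a pair is stable, a long range of intermediate sizes is unstable, and all sufficiently large networks are stable (theorem~\ref{thm:reentrant}).
\item We prove the same law for the random multiplier model of~\cite{TCGPT}, for centered multipliers with a continuous density and moments of all positive orders (theorem~\ref{thm:maps}).
\end{enumerate}
Section~\ref{sec:models} presents the models and reviews earlier work. Section~\ref{sec:main} states the main theorem and proves its upper bound. The lower bound is proved in appendix~\ref{sec:lower}. The two applications are in section~\ref{sec:applications}, and section~\ref{sec:discussion} discusses the scope of the results.

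\section{Spiking neurons coupled by noisy gap junctions}\label{sec:models}
We recall the neuron models in section~\ref{sec:neurons} and connect them in section~\ref{sec:synapses}. In section~\ref{sec:linear} we derive the linear equations studied in the rest of the paper. Section~\ref{sec:overview} surveys related results.

\subsection{The FitzHugh-Nagumo and Hodgkin-Huxley models}\label{sec:neurons}
An isolated neuron has a state $X\in\R^d$ and obeys $\dot X=f(t,X)$. The first coordinate $V=e_1\cdot X$ is the membrane potential. For the FitzHugh-Nagumo model $d=2$ and
\[
\dot V=V-\tfrac13V^3-w+I,\qquad \dot w=c\,(V+a-bw),\qquad b,c>0 .
\]
For the Hodgkin-Huxley model $d=4$ and, with unit capacitance,
\begin{align*}
\dot V&=I-\bar g_K n^4(V-E_K)-\bar g_{Na}m^3h(V-E_{Na})-g_L(V-E_L),\\
\dot x&=\rho_x(V)(1-x)-\zeta_x(V)\,x,\qquad x\in\{n,m,h\}.
\end{align*}
We take the classical rate functions. They are positive and analytic, and $\rho_x'\zeta_x'<0$. The letters of this subsection are used with these meanings only here and in section~\ref{sec:setting}.

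\subsection{Electrical synapses and their maximum conductances}\label{sec:synapses}
A gap junction brings a current $J_{ij}(t)(V^j-V^i)$ into neuron $i$. We use the white-noise model of maximum conductances of~\cite{BFFT}, with one population: $J_{ij}(t)=(J-\sigma\dot B^i_t)/N$. Here $J\geq0$, $\sigma>0$, and the $B^i$ are independent standard Brownian motions, whose sign is chosen for later convenience. The network equations are, in the sense of It\^o,
\begin{equation}\label{eq:network}
dX^i_t=f(t,X^i_t)\,dt+e_1\Big(\frac1N\sum_{j=1}^NV^j_t-V^i_t\Big)\big(J\,dt-\sigma\,dB^i_t\big),\qquad i=1,\dots,N .
\end{equation}
The mean-field equation is obtained by replacing the empirical average by $\E V_t$. Every trajectory $X^*_t$ of the isolated neuron gives a synchronous solution $X^i=X^*$ of~\eqref{eq:network}, and also solves the mean-field equation.

\subsection{Linearizing around synchrony}\label{sec:linear}
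Let $X^*$ be periodic, and let $f$ be autonomous or have the same period. We take the period as the unit of time and set
\[
A^0_t=\nabla_X f(t,X^*_t),\qquad \Pi=e_1e_1^T,\qquad A_t=A^0_t-J\Pi .
\]
Linearize~\eqref{eq:network} at $X^*$, and let $u^i$ be the perturbation of neuron $i$ minus the average perturbation. Then
\begin{equation}\label{eq:u}
du^i_t=A_tu^i_t\,dt+\sigma\Pi u^i_t\,dB^i_t-\frac\sigma N\sum_{j=1}^N\Pi u^j_t\,dB^j_t,\qquad \sum_{i=1}^Nu^i_t=0 .
\end{equation}
The \emph{transverse exponent} $\lambda_N$ is the exponential growth rate of the norm of the propagator of~\eqref{eq:u} on the subspace $\sum_iu^i=0$. It exists and is almost surely constant~\cite{FK}. Synchrony is called stable if $\lambda_N<0$ and unstable if $\lambda_N>0$.

For one neuron in the synchronous mean field, the last term of~\eqref{eq:u} is absent:
\begin{equation}\label{eq:single}
d\xi_t=A_t\xi_t\,dt+\sigma\Pi\xi_t\,dB_t .
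\end{equation}
Let $\Phi_{t,s}$ be the propagator of~\eqref{eq:single} from $s$ to $t$, and $\Phi_t=\Phi_{t,0}$. The matrices $g_n=\Phi_{n,n-1}$ are i.i.d., and $\|g_n^{\pm1}\|$ have moments of all orders. The almost sure exponent and the moment Lyapunov function~\cite{Arnold} of this neuron are
\[
\lmf=\inf_{n\geq1}\frac1n\E\log\|\Phi_n\|,\qquad \Lambda(q)=\lim_{n\to\infty}\frac1n\log\E\|\Phi_n\|^q,\quad q>0 .
\]
The function $\Lambda$ is convex, and the limit defining it is also an infimum.

\subsection{Synchrony and Lyapunov exponents of large networks: a short survey}\label{sec:overview}
When $\sigma=0$ the equations~\eqref{eq:u} decouple and $\lambda_N$ does not depend on $N$. This is the master stability approach of Pecora and Carroll~\cite{PC}; see~\cite{Yoshioka} for neurons with gap junctions. For Hodgkin-Huxley networks with channel noise and deterministic conductances, Bossy, Fontbona and Olivero~\cite{BFO} proved approximate synchronization in mean square under strong electrical coupling. Noisy couplings have been studied in the theory of consensus, where almost sure and mean-square stability are known to differ~\cite{LWZ}. Crane and Volkov~\cite{CV} computed the exponents of a Gaussian consensus model exactly, using a rotational invariance that~\eqref{eq:u} does not have.

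The closest works are~\cite{TCGPT,VLP}. They combine numerical experiments with a diffusion approximation for the logarithms of the components of the Lyapunov vector. We owe to~\cite{TCGPT} the picture of a vector whose components spread over $\log N$ scales with a tail of index one. The limit appears explicitly as a first moment in~\cite{VLP}, for positive multipliers. Logarithmic finite-size corrections are also familiar from the fronts of Brunet and Derrida~\cite{BD}. In these three works the correction is negative. We know of no earlier derivation, rigorous or not, of the positive correction obtained below.

\section{The transverse exponent of a large network}\label{sec:main}

\subsection{Setting and assumptions}\label{sec:setting}
We make the following assumptions. The third one is used only in section~\ref{sec:reentrant}.
\begin{itemize}
\item[(H1)] {\bf Analyticity:} the $1$-periodic function $t\mapsto A^0_t$ is real analytic.
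\item[(H2)] {\bf Observability and controllability through the potential:} neither $\dot\xi=A^0_t\xi$ nor its adjoint $\dot\xi=-(A^0_t)^T\xi$ has a nonzero solution whose first coordinate vanishes identically.
\item[(H3)] {\bf Tonic spiking and stable voltage clamp:} $f$ is autonomous and $X^*$ is not constant. The periodic linear system obtained by deleting the first row and column of $A^0_t$ is exponentially stable.
\end{itemize}
Assumption (H2) is unaffected by adding multiples of $\Pi$ or of the identity to $A^0$. Together with (H1), it implies that the first coordinate of any nonzero solution of either equation has only isolated zeros.

Consider a nonconstant periodic orbit of one of the models of section~\ref{sec:neurons}, with constant input $I$. Then (H1) holds because $f$ is analytic. So does (H3): the clamped system is diagonal, with entries $-bc$ or $-k_x(t)$, where $k_x=\rho_x(V^*)+\zeta_x(V^*)>0$.

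For the FitzHugh-Nagumo model (H2) always holds, since the off-diagonal entries $-1$ and $c$ of $A^0$ are nonzero. For the Hodgkin-Huxley model (H2) says that each of the families
\[
\Big(A^0_{Vx}(t)\,e^{-\int_0^tk_x}\Big)_{x\in\{n,m,h\}},\qquad \Big(A^0_{xV}(t)\,e^{\int_0^tk_x}\Big)_{x\in\{n,m,h\}}
\]
is linearly independent. None of these functions is identically zero, because $V^*$ is not constant, the gates lie in $(0,1)$, and $\rho_x'\zeta_x'<0$. Each is an eigenfunction of the shift $t\mapsto t+1$. Hence (H2) holds as soon as the three mean rates $\int_0^1k_x$ are distinct.

\subsection{The finite-size law}
We write $L=\log N$ and define $p=p_N$ by
\begin{equation}\label{eq:p}
N^{p-1}=\log L,\qquad\text{that is,}\qquad p_N=1+\frac{\log\log\log N}{\log N}.
\end{equation}

\begin{theorem}\label{thm:main}
Assume (H1) and (H2), and fix $\sigma>0$ and $J_{\max}>0$. There are $C$ and $N_0$ such that, for all $J\in[0,J_{\max}]$ and $N\geq N_0$,
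\begin{equation}\label{eq:main}
\Big|\lambda_N-\frac{\Lambda(p_N)}{p_N}\Big|\leq\frac C{\log N}.
\end{equation}
For each $J$ the function $\Lambda$ is analytic on $(0,\infty)$, the number $\kappa=\Lambda'(1)-\Lambda(1)$ is positive, and
\begin{equation}\label{eq:law}
\lambda_N=\Lambda(1)+\kappa\,\frac{\log\log\log N+O(1)}{\log N}.
\end{equation}
\end{theorem}

The following informal picture may guide the reader. Remove the growth $e^{\Lambda(1)t}$. A perturbation of size one in one neuron passes a perturbation of size $1/N$ to all the others. The luckiest of these grow at rate $\kappa$ and reach size one after a time $L/\kappa$, which completes a cycle. What is passed on at each instant is governed by the largest component, whose tail is of order $1/r$. As in the St.\ Petersburg game, its average over a cycle exceeds its typical value by a factor of order $\log L$. A gain of $\log L$ per cycle is a rate $\kappa\log\log L/L$.

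In the proofs, $c$ and $C$ denote positive constants that may change from line to line. They do not depend on $N$, on $J\in[0,J_{\max}]$ or on initial conditions, and $N$ is assumed large. We allow the more general matrix
\[
A_t=A^0_t-J\Pi-\nu\,{\rm Id},
\]
with $\nu$ in a fixed compact interval, and the constants are also uniform in $\nu$. This shift simply multiplies $\Phi_t$ and $u_t$ by $e^{-\nu t}$.

\subsection{Estimates for a single neuron}\label{sec:single}
Although the noise acts on one coordinate only, it reaches every entry of the propagator. The algebra in the next proof is a time-dependent version of a classical computation on rank-one feedback~\cite{Brockett}.

\begin{lemma}\label{lem:density}
For $s<t$ the matrix $\Phi_{t,s}$ has a continuous density on $GL_d(\R)$. There is a closed ball in $GL_d(\R)$, independent of $J$ and $\nu$, on which the density of $e^{\nu}g_1$ is at least $c$.
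\end{lemma}

\begin{proof}
We may take $s=0$. Let $\tilde U_t$ be the propagator of $A_t-\sigma^2\Pi/2$. The matrix $G_t=\tilde U_t^{-1}\Phi_t$ solves the Stratonovich equation $dG=\sigma\Pi_tG\circ dB$, where
\[
\Pi_t=\varphi_t\psi_t^T,\qquad \varphi_t=\tilde U_t^{-1}e_1,\qquad \psi_t=\tilde U_t^Te_1,\qquad \psi_t\cdot\varphi_t=1 .
\]
By (H1) and (H2), each of the families $(\varphi_t)$ and $(\psi_t)$ spans $\R^d$ as $t$ ranges over any interval. We have
\[
[\Pi_s,\Pi_t]+[\Pi_s,[\Pi_s,\Pi_t]]=2(\psi_s\cdot\varphi_t)\,\varphi_s\psi_t^T-2\Pi_s\Pi_t\Pi_s ,
\]
and the last term is a multiple of $\Pi_s$. Thus the Lie algebra generated by the $\Pi_t$ contains $\varphi_s\psi_t^T$ for all $s,t$ in a short interval, and hence contains all matrices.

By analyticity, the $\Pi_t$ have the same linear span as the derivatives of all orders of $t\mapsto\Pi_t$ at any given time. So the vector fields $\partial_t$ and $G\mapsto\Pi_tG$, together with their brackets, span the tangent space of $(0,\infty)\times GL_d(\R)$ at every point. By H\"ormander's theorem~\cite{Hormander} the forward Kolmogorov operator is hypoelliptic, and $G_t$ has a smooth density for all $t>0$.

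For the last assertion take $\nu=0$, and choose a closed ball on which the density for $J=0$ is positive. By Girsanov's theorem, the law of $(\Phi_t)_{t\leq1}$ for general $J$ is its law for $J=0$ weighted by
\begin{equation}\label{eq:girsanov}
\exp\big(-JB_1/\sigma-J^2/(2\sigma^2)\big).
\end{equation}
Since $\sigma B_1-\log\det g_1$ is constant, this weight is bounded below when $g_1$ lies in the ball.
\end{proof}

\begin{lemma}\label{lem:moments}
For $q\in[\frac12,3]$, unit vectors $x$, integers $n\geq0$ and $r>0$,
\begin{gather}
c\,e^{n\Lambda(q)}\leq\E|\Phi_nx|^q\leq\E\|\Phi_n\|^q\leq Ce^{n\Lambda(q)},\label{eq:twosided}\\
\P(|\Phi_nx|>r)\leq C(n+1)^{-1/2}\,r^{-q}e^{n\Lambda(q)}.\label{eq:tail}
\end{gather}
On this range $\Lambda$ is continuous in $(J,q)$, and $\Lambda(q)/q$ is strictly increasing in $q$.
\end{lemma}

\begin{proof}
Let $s_n=\E\|\Phi_n\|^q$, so that $s_n\geq e^{n\Lambda(q)}$. By lemma~\ref{lem:density}, $\E|\ell\cdot g_1x|^q\geq c_0>0$ for all unit vectors $\ell,x$. Taking for $\ell$ and $x$ top singular vectors, we get $\E\|Pg_1Q\|^q\geq c_0\|P\|^q\|Q\|^q$ for all deterministic matrices $P,Q$. Hence
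\[
\E|\Phi_{n+1}x|^q\geq c_0s_n,\qquad s_1s_{n+m}\geq s_{n+m+1}\geq c_0s_ns_m .
\]
The second inequality shows that $c_0s_n/s_1$ is supermultiplicative, so it is at most $e^{n\Lambda(q)}$. This proves~\eqref{eq:twosided}. It follows that $\Lambda$ is the uniform limit of the continuous functions $n^{-1}\log s_n$.

To prove~\eqref{eq:tail} we split a scalar factor off each matrix. Let $\beta$ be uniform on a short interval $[0,\beta_0]$. Let $h$ be independent of $\beta$, with $e^\nu h$ uniform on a smaller ball concentric with that of lemma~\ref{lem:density}. The law of $g_1$ dominates a fixed multiple of the law of $e^\beta h$. We can therefore write
\[
g_k=e^{\varepsilon_k\beta_k}h_k ,
\]
where the $\beta_k$ are independent copies of $\beta$, independent of the i.i.d.\ pairs $(\varepsilon_k,h_k)$. Here $\varepsilon_k\in\{0,1\}$, $\P(\varepsilon_k=1)\geq c$, and $h_k$ has the law of $h$ given $\varepsilon_k=1$.

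Let $\tilde\P$ be the probability with density proportional to $|\Phi_nx|^q$. Given the first $k-1$ steps, with $\Phi_{k-1}x=y$, the $\tilde\P$-probability that $\varepsilon_k=1$ is
\[
\E\big[\varepsilon_k|\Phi_{n,k}\,g_ky|^q\big]\big/\E|\Phi_{n,k-1}y|^q\geq c,
\]
by~\eqref{eq:twosided}. So $K=\sum_{k\leq n}\varepsilon_k$ stochastically dominates a binomial variable with parameters $n$ and $c$. Under $\tilde\P$ and given all the $(\varepsilon_k,h_k)$, the variable $\log|\Phi_nx|$ is a constant plus a sum of $K$ i.i.d.\ variables with density proportional to $e^{q\beta}$ on $[0,\beta_0]$. By the Berry-Esseen theorem, any interval of length one has $\tilde\P$-probability at most $C\,\tilde\E(1+K)^{-1/2}\leq C(n+1)^{-1/2}$. Returning to $\P$, we get for $k\geq0$
\[
\P\big(e^kr<|\Phi_nx|\leq e^{k+1}r\big)\leq C(n+1)^{-1/2}(e^kr)^{-q}e^{n\Lambda(q)},
\]
and~\eqref{eq:tail} follows by summation.

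Finally, let $q'<q$ and $Y_n=e^{-n\Lambda(q)/q}|\Phi_nx|$. By~\eqref{eq:tail}, $\E Y_n^{q'}\to0$. The lower bound in~\eqref{eq:twosided} then forces $\Lambda(q')/q'<\Lambda(q)/q$.
\end{proof}

We can now explain why~\eqref{eq:main} implies the rest of theorem~\ref{thm:main}. Guivarc'h and Le~Page~\cite{GL} prove that $\Lambda$ is analytic on $(0,\infty)$ if $\|g_1^{\pm1}\|$ have all moments, and if the semigroup generated by the support of the law of $g_1$ is strongly irreducible and contains a proximal element. These two algebraic conditions hold for Zariski dense semigroups~\cite{GM}, and ours contains a ball. By convexity and lemma~\ref{lem:moments},
\[
\Lambda'(1)\geq2\big(\Lambda(1)-\Lambda(\tfrac12)\big)>\Lambda(1).
\]
A Taylor expansion of $\Lambda(q)/q$ at $q=1$ then gives~\eqref{eq:law}.

\medskip
\noindent{\it Normalization.} For the rest of this section and in appendix~\ref{sec:lower}, we choose the shift $\nu$ so that $\Lambda(p)=0$, with $p$ given by~\eqref{eq:p}. The claim~\eqref{eq:main} becomes $|\lambda_N|\leq C/L$. By lemma~\ref{lem:moments} and compactness there is $C_0\geq1$ such that, for unit vectors $x$ and all $n$,
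\begin{equation}\label{eq:normalized}
c\leq\E|\Phi_nx|^p,\qquad 1\leq\E\|\Phi_n\|^p\leq C,\qquad \E\|\Phi_n\|^{p/2}\leq Ce^{-cn},\qquad \E\|\Phi_n\|^{2p}\leq e^{C_0n}.
\end{equation}
Thus $|\Phi_nx|^p$ tends to zero, while rare excursions keep its mean of order one. The next lemma describes these excursions, in the spirit of Kesten~\cite{Kesten}.

\begin{lemma}\label{lem:excursions}
Let $|x|=1$, $Z_n=|\Phi_nx|^p$ and $\tau_r=\min\{n\geq0:Z_n>r\}$. There are constants $C_1$ and $r_0$ such that:
\begin{itemize}
\item[(a)] $\sum_{n\geq0}\P(Z_n>r)\leq C/r$ for all $r>0$;
\item[(b)] $\P(Z_n>r)\leq C/(r\sqrt{\log r})$ for all $n$ and all $r\geq r_0$;
\item[(c)] $\P(\tau_r\leq C_1\log r)\geq c/r$ for all $r\geq r_0$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $\tau=\tau_r$. By~\eqref{eq:normalized} and the Markov property,
\begin{equation}\label{eq:stopped}
c\,\E[Z_\tau;\tau\leq n]\leq\E[Z_n;\tau\leq n]\leq C\,\E[Z_\tau;\tau\leq n].
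\end{equation}
In particular $\E[Z_\tau;\tau<\infty]\leq C$. Since $Z_\tau>r$, part (a) follows from
\[
\sum_n\P(Z_n>r)\leq\sum_{k\geq0}\E\big[(Z_{\tau+k}/r)^{1/2};\tau<\infty\big]\leq C\,\E\big[(Z_\tau/r)^{1/2};\tau<\infty\big]\leq \frac Cr .
\]
For (b), use $\P(Z_n>r)\leq e^{C_0n}r^{-2}$ if $2C_0n\leq\log r$, and~\eqref{eq:tail} otherwise.

For (c), let $n=\lfloor C_1\log r\rfloor$. If $C_1$ is large, then $\E[Z_n;Z_n\leq r]\leq Cr^{1/2}e^{-cn}$ tends to zero as $r\to\infty$. So~\eqref{eq:stopped} gives $\E[Z_\tau;\tau\leq n]\geq c$ for large $r$. On the other hand, by (a),
\[
\E[Z_\tau^2;\tau<\infty]\leq\sum_k\E[Z_{k+1}^2;Z_k\leq r]\leq C\sum_k\E[Z_k^2;Z_k\leq r]\leq Cr .
\]
The Cauchy-Schwarz inequality concludes the proof.
\end{proof}

\subsection{Sources and receivers}\label{sec:sources}
Over times that are a small multiple of $L$, the network is close to a feedforward one. Write $|u|_q=(\sum_i|u^i|^q)^{1/q}$ and fix a deterministic initial condition $u_0\neq0$. Let $S$ be a set of $\lfloor\sqrt N\rfloor$ indices with the largest values of $|u^j_0|$. We call these neurons \emph{sources} and the others \emph{receivers}.

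Let $\Phi^i$ be the propagator of~\eqref{eq:single} driven by $B^i$, and set
\begin{gather*}
\xi^i_t=\Phi^i_tu^i_0,\qquad M_t=-\frac\sigma N\sum_{j\in S}\int_0^te_1\cdot\xi^j_s\,dB^j_s,\\
R_n=\Big(\sum_{j\in S}|\xi^j_n|^2\Big)^{1/2},\qquad R'=\Big(\sum_{i\notin S}|u^i_0|^2\Big)^{1/2}.
\end{gather*}
The feedforward system $\hat u$ is defined by $\hat u^j=\xi^j$ for the sources, and by
\begin{equation}\label{eq:receiver}
d\hat u^i_t=A_t\hat u^i_t\,dt+\sigma\Pi\hat u^i_t\,dB^i_t+e_1\,dM_t,\qquad \hat u^i_0=u^i_0,
\end{equation}
for the receivers. At integer times, \eqref{eq:receiver} is an affine recursion
\begin{equation}\label{eq:affine}
\hat u^i_n=g^i_n\hat u^i_{n-1}+\eta^i_n ,
\end{equation}
where $\eta^i_n$ is the value at time $n$ of the solution started from $0$ at time $n-1$.

Let $\G_n$ be generated by the Brownian motions of the sources up to time $n$, and $\G=\G_\infty$. Given $\G$, the input $M$ is a fixed continuous path, and~\eqref{eq:receiver} is a standard linear equation for $\hat u^i-e_1M$. Given $\G$, the pairs $(g^i_n,\eta^i_n)$, $i\notin S$, $n\geq1$, are therefore independent, and each $g^i_n$ has the law of $g_1$.

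\begin{lemma}\label{lem:approx}
After enlarging $C_0$, we have for all integers $t\geq1$ and $n\geq0$:
\begin{itemize}
\item[(a)] $\E\big(\log|u_t|_2-\log|u_0|_2\big)^2\leq Ct^2$;
\item[(b)] $\E|u^i_t-\xi^i_t|\leq e^{C_0t}|u_0|_2/N$ for every $i$;
\item[(c)] $\E|u_t-\hat u_t|_1\leq e^{C_0t}\big(N^{-1/2}|u_0|_2+R'\big)$;
\item[(d)] $\E\big[|\eta^i_{n+1}|^p\,\big|\,\G_n\big]\leq C(R_n/N)^p$ for every receiver $i$.
\end{itemize}
\end{lemma}

\begin{proof}
The coefficient of $dB^j$ in~\eqref{eq:u} is the orthogonal projection on $\{\sum_iu^i=0\}$ of a vector of norm at most $\sigma|u^j|$. By It\^o's formula, $\E|u_t|_2^2\leq e^{Ct}|u_0|_2^2$, and the drift and quadratic variation rate of $\log|u_t|_2$ are bounded independently of $N$. This gives (a).

Suppose that $dz=A_tz\,dt+\sigma\Pi z\,dB^i+e_1dK$ with $z_0=0$, where $K$ is a continuous square-integrable martingale. It\^o's formula and Gronwall's lemma give
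\begin{equation}\label{eq:forced}
\E|z_t|^2\leq Ce^{Ct}\,\E\langle K\rangle_t .
\end{equation}
Let $M^u=-\frac\sigma N\sum_{j=1}^N\int e_1\cdot u^j\,dB^j$. Taking $z=u^i-\xi^i$ and $K=M^u$, we get $\E|u^i_t-\xi^i_t|^2\leq Ce^{Ct}|u_0|_2^2/N^2$, hence (b).

For a receiver, take $z=u^i-\hat u^i$ and $K=M^u-M$. Then
\[
\E\langle K\rangle_t\leq\frac{\sigma^2}{N^2}\int_0^t\Big(\sum_{j\in S}\E|u^j_s-\xi^j_s|^2+\sum_{j\notin S}\E|u^j_s|^2\Big)ds\leq\frac{Ce^{Ct}}{N^2}\Big(\frac{|u_0|_2^2}N+R'^2\Big).
\]
We obtain (c) by summing over the receivers and using (b) for the sources. Finally, (d) follows from~\eqref{eq:forced} on $[n,n+1]$, conditionally on $\G_n$, and from Jensen's inequality.
\end{proof}

We fix the time step $T=\lfloor L/(30C_0)\rfloor$. By lemma~\ref{lem:approx}(c),
\begin{equation}\label{eq:error}
N^{-1/2}|u_0|_2+R'\leq N^{-1/5}\quad\Longrightarrow\quad\E|u_T-\hat u_T|_1\leq N^{-1/6}.
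\end{equation}

\subsection{Proof of the upper bound in theorem~\ref{thm:main}}\label{sec:upper}
We show that
\begin{equation}\label{eq:upperstep}
|u_0|_p=1\quad\Longrightarrow\quad\E\log|u_T|_p\leq C .
\end{equation}
This is enough. Indeed, the increments of $k\mapsto\log|u_{kT}|_p$ then have conditional mean at most $C$, and they have bounded second moments by lemma~\ref{lem:approx}(a). The strong law for martingales, applied to each vector of a basis, gives $\lambda_N\leq C/T\leq C/L$.

Let $|u_0|_p=1$. Then $|u_0|_2\leq1$ and
\[
R'^2\leq\max_{i\notin S}|u^i_0|^{2-p}\leq|S|^{1-2/p}=N^{-1/2+o(1)},
\]
so~\eqref{eq:error} applies. Also $\E|\xi_T|_p^p\leq C$ by~\eqref{eq:normalized}. It remains to bound $\E\log^+|\hat u_T-\xi_T|_p$.

Put $x_{jn}=|\xi^j_n|^p$ for $j\in S$, and $s=2/p\in[\frac32,2]$, so that $R_n^p=(\sum_jx_{jn}^s)^{1/s}$. Lemma~\ref{lem:excursions}(a) gives, for all $r>0$,
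\begin{equation}\label{eq:green}
\sum_{j,n}\P(x_{jn}>r)\leq\frac Cr,\qquad\text{and hence}\qquad\sum_{j,n}\E[x_{jn}^s;x_{jn}\leq r]\leq Cr^{s-1}.
\end{equation}
Let $K\geq1$. Using both bounds with $r=K$ and Markov's inequality, we get $\P(\max_{n<T}R_n^p>K)\leq C/K$. Next, for any $\delta>0$, the triangle inequality in $\ell^s$ and the bound $y^{1/s}\leq1+y$ give
\[
R_n^p\wedge K\leq\sum_j(x_{jn}\wedge K)\one_{x_{jn}>\delta}+\delta+\delta^{1-s}\sum_jx_{jn}^s\one_{x_{jn}\leq\delta}.
\]
We choose $\delta=1/T$ and obtain from~\eqref{eq:green}
\begin{equation}\label{eq:petersburg}
\sum_{n<T}\E[R_n^p\wedge K]\leq C\big(1+\log(KT)\big).
\end{equation}

For a receiver, $\hat u^i_T-\xi^i_T=\sum_{n<T}\Phi^i_{T,n+1}\eta^i_{n+1}$. On the event $\max_{n<T}R_n^p\leq K$ we thus have
\[
|\hat u_T-\xi_T|_p^p\leq T^{p-1}\sum_{i\notin S}\sum_{n<T}\|\Phi^i_{T,n+1}\|^p\,|\eta^i_{n+1}|^p\,\one_{R_n^p\leq K}.
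\]
Here $T^{p-1}\leq C$. By~\eqref{eq:normalized}, lemma~\ref{lem:approx}(d) and~\eqref{eq:petersburg}, the right-hand side has mean at most $CN^{1-p}(1+\log(KT))$. The choice $N^{p-1}=\log L$ makes this at most $C(1+\log K)$. Therefore
\[
\P\big(|\hat u_T-\xi_T|_p^p>K\big)\leq C\,\frac{1+\log K}K,\qquad K\geq1 .
\]
This bounds $\E\log^+|\hat u_T-\xi_T|_p$ and proves~\eqref{eq:upperstep}. \qed

\medskip
The matching lower bound must rule out cancellations. Its proof is longer and is given in appendix~\ref{sec:lower}.

\section{Two applications}\label{sec:applications}
In this section we return to the original equations, with $\nu=0$.

\subsection{Synchrony is lost and recovered as the network grows}\label{sec:reentrant}
We write $\Lambda_J$ to display the dependence on the mean conductance.

\begin{theorem}\label{thm:reentrant}
Assume (H1), (H2) and (H3).
\begin{itemize}
\item {\bf Large networks.} Let $\sigma>0$. The threshold $J_*=\max\{J\geq0:\Lambda_J(1)\geq0\}$ exists. As $J\downarrow J_*$, the positive number $\delta=-\Lambda_J(1)$ tends to zero. Set
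\[
L_*(J)=\Lambda_{J_*}'(1)\,\frac{\log\log(1/\delta)}\delta .
\]
For each $\varepsilon\in(0,1)$ there are $N_0$ and $J_1>J_*$ such that, for all $J\in(J_*,J_1)$,
\[
\lambda_N>0\ \text{ if }\ N_0\leq N\leq e^{(1-\varepsilon)L_*(J)},\qquad \lambda_N<0\ \text{ if }\ N\geq e^{(1+\varepsilon)L_*(J)}.
\]
\item {\bf The pair and the mean-field neuron.} There is $\sigma_0$ such that $\lambda_2<0$ and $\lmf<0$ for all $\sigma\geq\sigma_0$ and all $J\geq0$.
\end{itemize}
\end{theorem}

\begin{proof}
We first compare~\eqref{eq:single} with the voltage-clamped system, whose propagator we call $\Theta_t$. By (H3) there is an integer $n$ with $\|\Theta_n\|\leq\frac12$. Write a solution of~\eqref{eq:single} with $|\xi_0|=1$ as $(v,z)\in\R\times\R^{d-1}$, and let
\[
\mathcal E_{t,s}=\exp\big(\sigma(B_t-B_s)-(J+\sigma^2/2)(t-s)\big).
\]
Variation of constants gives, for $t\leq n$,
\begin{equation}\label{eq:clamp}
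|v_t|\leq C\mathcal E_{t,0}+C\int_0^t\mathcal E_{t,s}|z_s|\,ds,\qquad |z_t-\Theta_tz_0|\leq C\int_0^t|v_s|\,ds ,
\end{equation}
where $C$ is now independent of $\sigma$ and of $J\geq0$. The variable $\mathcal E_{t,s}$ is independent of $z_s$ and has mean $e^{-J(t-s)}$. By Gronwall's lemma $\E|z_t|\leq C$, so that $\E|v_t|\leq Ce^{-Jt}+C/(1+J)$ and
\begin{equation}\label{eq:clampmean}
\E\big\|\Phi_n-{\rm diag}(0,\Theta_n)\big\|\leq\frac C{1+J}.
\end{equation}

\noindent{\it Large networks.} By~\eqref{eq:clampmean}, $\Lambda_J(1)<0$ for large $J$. For $J=0$ the matrices $\E\Phi_k$ fix the nonzero vector $\dot X^*_0$, so $\Lambda_0(1)\geq0$. By continuity $J_*$ exists and $\Lambda_{J_*}(1)=0$. In particular $\Lambda_{J_*}'(1)=\kappa>0$.

By convexity, for $1<q<1+h$ the quotient $(\Lambda_J(q)-\Lambda_J(1))/(q-1)$ lies between the slopes of $\Lambda_J$ over $[1-h,1]$ and over $[1,1+h]$. These slopes are continuous in $J$. So the quotient tends to $\Lambda_{J_*}'(1)$ as $J\to J_*$ and $q\downarrow1$ jointly. The uniform bound~\eqref{eq:main} now gives
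\[
\lambda_N=-\delta+\big(\Lambda_{J_*}'(1)+o(1)\big)\frac{\log\log L}L\qquad\text{as }(J,N)\to(J_*,\infty).
\]
The function $\Lambda_{J_*}'(1)\log\log L/L$ is eventually decreasing. At $L=(1\pm\varepsilon)L_*(J)$ it is equivalent to $\delta/(1\pm\varepsilon)$. The first assertion follows.

\medskip
\noindent{\it The pair and the mean-field neuron.} Let $Y_t$ be the value of $\mathcal E_{t,0}+\int_0^t\mathcal E_{t,s}\,ds$ at $J=0$, which dominates its value at any $J\geq0$. By time reversal and scaling, the integral is stochastically smaller than $\sigma^{-2}\int_0^\infty e^{B_s-s/2}ds$. So $Y_t\to0$ in probability as $\sigma\to\infty$, for each $t>0$. Moreover $Y$ is a submartingale with $\E Y_n=1+n$, so $\sup_{t\leq n}Y_t$ is tight. Hence $\int_0^nY_t\,dt\to0$ in probability.

By~\eqref{eq:clamp}, $|v_t|\leq CY_t(1+\sup_{s\leq t}|z_s|)$. Gronwall's lemma shows that $\Phi_n\to{\rm diag}(0,\Theta_n)$ in probability, uniformly in $J\geq0$. By~\eqref{eq:clampmean} the variables $\log(\|\Phi_n\|\vee\frac12)$ are uniformly integrable. Their mean thus tends to $-\log2$, and $\lmf<0$ for large $\sigma$. Finally, when $N=2$ we have $u^2=-u^1$, and $u^1$ solves~\eqref{eq:single} with $\sigma/\sqrt2$ in place of $\sigma$.
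\end{proof}

\subsection{The random multiplier model}\label{sec:maps}
The following model for the tangent dynamics of globally coupled maps was proposed in~\cite{TCGPT}; see also~\cite[equation (7)]{VLP}:
\begin{equation}\label{eq:maps}
v^i_{k+1}=\mu^i_{k+1}\Big((1-\epsilon)v^i_k+\frac\epsilon N\sum_{j=1}^Nv^j_k\Big),\qquad 0<\epsilon<1 .
\end{equation}
The multipliers $\mu^i_k$ are independent copies of a real variable $\mu$.

\begin{theorem}\label{thm:maps}
Assume that $\mu$ has a continuous density and moments of all positive orders, and that $\E\mu=0$. Then the top Lyapunov exponent of~\eqref{eq:maps} is
\[
\log\big((1-\epsilon)\E|\mu|\big)+\kappa\,\frac{\log\log\log N+O(1)}{\log N},\qquad \kappa=\frac{\E[|\mu|\log|\mu|]}{\E|\mu|}-\log\E|\mu|>0 .
\]
\end{theorem}

\begin{proof}
Put $u^i=(1-\epsilon)v^i+\frac\epsilon N\sum_jv^j$, $a=(1-\epsilon)\mu$ and $\epsilon'=\epsilon/(1-\epsilon)$. This invertible change of variables gives
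\[
u^i_{k+1}=a^i_{k+1}u^i_k+\frac{\epsilon'}N\sum_{j=1}^Na^j_{k+1}u^j_k .
\]
Take two steps as the unit of time. Then $d=1$, $g_1=a_2a_1$ and $\Lambda(q)=2\log\E|a|^q$. The shift $\nu$ multiplies $a$ by a constant. Define $\xi$ and $\hat u$ as in section~\ref{sec:sources}, the input at step $k+1$ being $\Delta_{k+1}=\frac{\epsilon'}N\sum_{j\in S}a^j_{k+1}\xi^j_k$. The recursion~\eqref{eq:affine} and its independence properties hold as before.

The proof of~\eqref{eq:main} uses only three further facts about the dynamics. We check them in turn.

The first is the lower bound on the density of $g_1$, from which lemmas~\ref{lem:moments} and~\ref{lem:excursions} follow. It holds because the density of $a$ is bounded below on some interval not containing $0$.

The second is lemma~\ref{lem:approx}. For part (a), note that $|u_{k+1}|_2^2/|u_k|_2^2$ is comparable to a convex combination of the $(a^i_{k+1})^2$. Its logarithm is bounded in $L^2$, by concavity of the logarithm and because $\E\log^2|a|<\infty$. Since $\E a=0$, the inputs are sums of orthogonal martingale increments. So~\eqref{eq:forced} holds, and parts (b), (c) and (d) follow as before.

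The third is lemma~\ref{lem:input} of the appendix. Over the first two steps,
\[
g_1x+\eta_1=a_2(a_1x+\Delta_1)+\Delta_2 .
\]
Given the sources, this has variance at least $c(x^2+\Delta_1^2)$ and fourth central moment at most $C(x^2+\Delta_1^2)^2$. The last paragraph of the proof of lemma~\ref{lem:input} therefore applies on the event $E_0=\{|\Delta_1|\geq\delta R_0/N\}$, and likewise at later times. It remains to see that $\P(|\sum_jw_ja^j|\leq\delta)\to0$ as $\delta\to0$, uniformly over unit vectors $w$. If some $|w_j|\geq\sqrt\delta$, this holds because $a$ has a density. Otherwise it follows from the Berry-Esseen theorem.

Thus~\eqref{eq:main} holds. We divide it by two and expand $q^{-1}\log\E|a|^q$ at $q=1$.
\end{proof}

\section{Discussion and conclusion}\label{sec:discussion}
We asked how the stability of synchrony depends on the size of a network with noisy gap junctions. Under (H1) and (H2) the exponent converges more slowly than $1/\log N$, and from above. In particular $\sup_N\lambda_N$ is attained at a finite size and exceeds the limit. This does not conflict with the accuracy of mean-field equations on bounded time intervals reported in~\cite{BFFT}, since the cycle behind the correction takes a time of order $\log N$.

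The exponent of the noiseless network is the growth rate of $\|\E\Phi_n\|$, which is at most $\Lambda(1)$. By theorem~\ref{thm:main}, conductance noise of any fixed intensity therefore strictly increases the transverse exponent of all sufficiently large networks. Yet under (H3), strong noise stabilizes a pair of neurons, as well as a neuron in the mean field.

Our results are asymptotic and linear. We do not estimate $N_0$. For $N=10^{11}$ the triple logarithm is about $1.2$, so at sizes that can be simulated the $O(1)$ term in~\eqref{eq:law} may well dominate it. This could explain why a $1/\log N$ law can fit numerical data. We do not know whether the $O(1)$ term converges. We have not treated the nonlinear dynamics away from synchrony, channel noise, several populations, or the sign-preserving conductances of~\cite{BFFT}. The last case deserves attention, because white-noise conductances are least realistic in the strong-noise regime of the second part of theorem~\ref{thm:reentrant}.

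\appendix
\section{Proof of the lower bound in theorem~\ref{thm:main}}\label{sec:lower}
We keep the normalization $\Lambda(p)=0$ and the notation of section~\ref{sec:sources}, and prove that $\lambda_N\geq-C/L$. We first show that the input of one period cannot be reliably cancelled by those of other periods. We then show that the inputs of different periods add up. Finally we construct a function of $u$ whose logarithm loses only a constant, on average, over a time of order $L$.

\subsection{The input of one period}

\begin{lemma}\label{lem:input}
For each $\varepsilon>0$ there are $c_\varepsilon>0$ and events $E_n\in\G_{n+1}$, with $\P(E_n\,|\,\G_n)\geq1-\varepsilon$, such that the following holds on $E_n$. For every receiver $i$, every unit vector $\ell$, every $x\in\R^d$ and every $y\in\R$,
\[
\P\Big(\big|\ell\cdot(g^i_{n+1}x+\eta^i_{n+1})-y\big|\geq c_\varepsilon\frac{R_n}N,\ \ \|g^i_{n+1}\|\leq\frac1{c_\varepsilon}\ \Big|\ \G\Big)\geq c_\varepsilon .
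\]
\end{lemma}

\begin{proof}
\noindent{\it A deterministic input.} Let $\omega$ be a continuous path on $[0,1]$ with $\omega_0=0$. Let $z$ solve $dz=A_tz\,dt+\sigma\Pi z\,dB+e_1d\omega$ with $z_0=x$. Its mean $\bar z$ solves the same equation without the noise, and
\[
z_1-\bar z_1=\sigma\int_0^1U_{1,s}\Pi z_s\,dB_s ,
\]
where $U$ is the propagator of $A$. Hence
\[
{\rm Var}(\ell\cdot z_1)\geq Q(\ell,x,\omega):=\sigma^2\int_0^1(\ell\cdot U_{1,s}e_1)^2\,(e_1\cdot\bar z_s)^2\,ds .
\]
Let $D(\omega)$ be the minimum of $Q(\ell,x,r\omega)$ over $|\ell|=1$, over $|x|^2+r^2=1$, and over the compact range of $(J,\nu)$. The function $D$ is continuous for the uniform norm, and $Q(\ell,x,\omega)\geq(1+|x|^2)D(\omega)$ by homogeneity.

We claim that $D(\omega)>0$ unless $\omega$ is of class $C^1$. The function $s\mapsto\ell\cdot U_{1,s}e_1$ is the first coordinate of a nonzero adjoint solution, so its zeros are isolated. Thus $Q(\ell,x,r\omega)=0$ forces $e_1\cdot\bar z\equiv0$. If $r=0$ this contradicts (H2). If $r\neq0$ it gives $r\omega_t=-\int_0^te_1\cdot A_s\bar z_s\,ds$, so $\omega$ is $C^1$.

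\medskip
\noindent{\it The input of the sources.} Let $\omega_t=(N/R_n)(M_{n+t}-M_n)$. Given $\G_n$, it has the law of
\[
-\sigma\sum_j\int_0^te_1\cdot\Phi^j_sw_j\,dB^j_s
\]
for some finite family of vectors with $\sum_j|w_j|^2=1$. The derivative of its bracket has moments of all orders, bounded uniformly over such families and over $(J,\nu)$. By Kolmogorov's criterion the laws of $(\omega,\langle\omega\rangle)$ form a tight family. By uniform integrability, each limit point is the law of a continuous martingale together with its bracket.

Let $\vartheta=\min_{|x|=1}\int_0^1(e_1\cdot\Phi_sx)^2ds$. By lemma~\ref{lem:density}, each of the vectors $\Phi_{k/d}^Te_1$, $k=1,\dots,d$, has a density given the preceding ones. They are thus almost surely linearly independent, and $\vartheta>0$. By~\eqref{eq:girsanov} and the Cauchy-Schwarz inequality, $\P(\vartheta\leq\delta)\to0$ as $\delta\to0$, uniformly in $(J,\nu)$. Since $\langle\omega\rangle_1\geq\sigma^2\sum_j|w_j|^2\vartheta_j$ with copies $\vartheta_j$ of $\vartheta$,
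\[
\P\big(\langle\omega\rangle_1\leq\sigma^2\delta\big)\leq\P\Big(\sum_j|w_j|^2\one_{\vartheta_j\leq2\delta}\geq\frac12\Big)\leq2\,\P(\vartheta\leq2\delta).
\]
Under every limit law the bracket is therefore almost surely positive at time $1$. So the path is not $C^1$, and $D(\omega)>0$. By tightness and the portmanteau theorem, there is $\delta=\delta(\varepsilon)>0$ such that the event
\[
E_n=\{D(\omega)\geq\delta,\ \|\omega\|_\infty\leq1/\delta\}
\]
has probability at least $1-\varepsilon$ for all families $(w_j)$ and all $(J,\nu)$.

We have $g^i_{n+1}x+\eta^i_{n+1}=(R_n/N)z_1$, where $z$ starts from $x'=Nx/R_n$. On $E_n$ and given $\G$, the variable $X=\ell\cdot z_1$ has variance at least $\delta(1+|x'|^2)$ and fourth moment at most $C(|x'|+1/\delta)^4$.

\medskip
\noindent{\it Conclusion.} On $E_n$, the variance of $X$ is thus bounded below, and its fourth central moment is at most $C_\delta({\rm Var}X)^2$. It follows that $\E(X-y)^4\leq C_\delta(\E(X-y)^2)^2$ for every $y$. The Paley-Zygmund inequality gives $\P(|X-y|\geq c_\delta)\geq c_\delta$. We finish by choosing $c_\varepsilon\leq c_\delta/2$ so small that $\P(\|g_1\|>1/c_\varepsilon)\leq c_\delta/2$.
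\end{proof}

\subsection{Inputs of different periods add up}
Let $T_0=\lfloor T/2\rfloor$. Fix $\gamma\in(0,\frac1{20}]$ so small that
\begin{equation}\label{eq:gamma}
3C_1\gamma L<T_0\qquad\text{and}\qquad N^{5\gamma/2}\sup_{n\geq T_0}\E\|\Phi_n\|^{p/2}\longrightarrow0 .
\end{equation}
This is possible by~\eqref{eq:normalized}. From now on, constants may depend on $\gamma$.

We measure a configuration by the mass that it spreads over many neurons, but not too many. Call weights $(a_i)$ \emph{admissible} for $u$ if
\[
0\leq a_i\leq|u^i|^p,\qquad\max_ia_i\leq N^{-\gamma}\sum_ia_i,\qquad\#\{i:a_i>0\}\leq N^{1-3\gamma}.
\]
Let $\Gamma(u)$ be the maximum of $\sum_ia_i$ over the compact set of admissible weights.

This quantity is stable in the following sense. Suppose that $0\leq b_i\leq|z^i|^p$, that $b$ vanishes outside a set $I$ with $|I|\leq N^{1-3\gamma}$, and put $\beta=\sum_ib_i$. Then
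\begin{equation}\label{eq:stable}
\max_ib_i\leq\frac{N^{-\gamma}\beta}2\quad\text{and}\quad\sum_{i\in I}|u^i-z^i|^p\leq\frac\beta4\qquad\Longrightarrow\qquad\Gamma(u)\geq\frac\beta4 .
\end{equation}
Indeed $|z^i|^p\leq2|u^i|^p+2|u^i-z^i|^p$, so the weights $a_i=(b_i/2-|u^i-z^i|^p)_+$ are admissible, and their sum is at least $\beta/4$.

The next lemma is a quantitative and time-inhomogeneous relative of the positivity of the tail constant for affine recursions~\cite{Kesten,Goldie}. The idea is that inputs received at different times are amplified on nearly disjoint events.

\begin{lemma}\label{lem:add}
Fix $\varepsilon>0$, let $E_n$ be the events of lemma~\ref{lem:input}, and let $H=\sum_{n<T_0}R_n^p\one_{E_n}$. If $N^{-1/2}|u_0|_2+R'\leq N^{-1/5}$, then
\[
\P\Big(H\geq1\ \text{ and }\ \Gamma(u_T)<\frac{cH}{\log L}\Big)\leq CN^{-\gamma},
\]
where $c$ and $C$ may depend on $\varepsilon$.
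\end{lemma}

\begin{proof}
We work conditionally on $\G$, on the event $H\geq1$. Fix a receiver and drop its index. Let $Y_n=\|\Phi_{T,n}\|^p$. For $1\leq n\leq T_0$, put $d_n=(c_\varepsilon R_{n-1}/N)^p\one_{E_{n-1}}$ and define the events
\begin{align*}
P_n&=\Big\{\sum_{l=1}^{n-1}\|\Phi_{n-1,l}\|^p\leq K\Big\},\\
Q_n&=\big\{\|g_n\|\leq1/c_\varepsilon,\ \ |\hat u_T|^p\geq d_nY_n\big\},\\
F_n&=\Big\{\sum_{l=n}^TY_l\leq KY_n,\ \ N^{5\gamma}\leq Y_n\leq N^{1/4}\Big\}.
\end{align*}
The event $P_n$ depends only on the periods before the $n$th, and $F_n$ and $Y_n$ only on the periods after it.

We first choose $K$. By~\eqref{eq:normalized},
\[
\P(P_n^c)\leq K^{-1/2}\sum_{l<n}\E\|\Phi_{n-1,l}\|^{p/2}\leq CK^{-1/2}.
\]
Since $Y_n\leq Y_l\|\Phi_{l,n}\|^p$ for $l\geq n$, with independent factors, we also have
\[
\E\Big[Y_n;\sum_{l\geq n}Y_l>KY_n\Big]\leq K^{-1/2}\sum_{l\geq n}\E\sqrt{Y_nY_l}\leq K^{-1/2}\sum_{l\geq n}\E Y_l\;\E\|\Phi_{l,n}\|^{p/2}\leq CK^{-1/2}.
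\]
Furthermore $\E[Y_n;Y_n<N^{5\gamma}]\leq N^{5\gamma/2}\E\sqrt{Y_n}\to0$ by~\eqref{eq:gamma}, and $\E[Y_n;Y_n>N^{1/4}]\leq N^{-1/4}e^{C_0T}\to0$. As $\E Y_n\geq1$, we can fix $K$ so that
\[
\P(P_n)\geq\tfrac12,\qquad\E[Y_n;F_n]\geq\tfrac12 .
\]

By~\eqref{eq:affine}, $\hat u_T=\Phi_{T,n}(g_n\hat u_{n-1}+\eta_n-y)$, where $y=-\sum_{l>n}\Phi_{l,n}^{-1}\eta_l$ depends only on later periods. If $\ell$ is a top right singular vector of $\Phi_{T,n}$, then
\[
|\hat u_T|\geq\|\Phi_{T,n}\|\,\big|\ell\cdot(g_n\hat u_{n-1}+\eta_n)-\ell\cdot y\big| .
\]
When $d_n>0$, lemma~\ref{lem:input} thus shows that $Q_n$ has probability at least $c_\varepsilon$ given all the other periods. With $\Omega_n=P_n\cap Q_n\cap F_n$, we conclude that $\E[Y_n;\Omega_n]\geq c_\varepsilon/4$ whenever $d_n>0$.

For $l<n$ we have $Y_l\leq Y_n\|g_n\|^p\|\Phi_{n-1,l}\|^p$. So on $\Omega_n$ we have $\sum_{l=1}^TY_l\leq K'Y_n$, where $K'=K(1+c_\varepsilon^{-p})$. At most $K'$ of the events $\Omega_n$ can therefore occur together. Define
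\[
b=\frac1{K'}\sum_{n=1}^{T_0}d_nY_n\one_{\Omega_n},\qquad\Sigma=\sum_{n=1}^{T_0}d_n=c_\varepsilon^pN^{-p}H .
\]
Then
\[
b\leq|\hat u_T|^p,\qquad b\leq N^{1/4}\Sigma,\qquad\E b\geq c\Sigma,\qquad\P(b>0)\leq CTN^{-5\gamma}\leq N^{-4\gamma}.
\]

Given $\G$, the variables $b_i$ of the different receivers are independent. We set $b_j=0$ for the sources. By Chebyshev's inequality, outside an event of probability at most $CN^{-3/4}$,
\[
\beta=\sum_ib_i\geq cN\Sigma\geq cN^{1-p}H=\frac{cH}{\log L},\qquad\text{and then}\qquad\max_ib_i\leq CN^{-3/4}\beta .
\]
By Markov's inequality, at most $N^{1-3\gamma}$ of the $b_i$ are positive, outside an event of probability at most $N^{-\gamma}$. We now remove the conditioning. By~\eqref{eq:error}, $|u_T-\hat u_T|_1\leq N^{-1/12}$ outside an event of probability at most $N^{-1/12}$. Since $\beta\geq c/\log L$, we can apply~\eqref{eq:stable} with $z=\hat u_T$.
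\end{proof}

\subsection{A Lyapunov function}
Define
\[
\Psi(u)=\max\big\{\Gamma(u),\,N^{-\gamma}|u|_2^p\big\},\qquad T_1=\lfloor\gamma L/(2C_0)\rfloor .
\]
The function $\Psi$ is upper semicontinuous and homogeneous of degree $p$, and $N^{-\gamma}|u|_2^p\leq\Psi(u)\leq N|u|_2^p$.

\begin{proposition}\label{prop:step}
If $\Psi(u_0)=1$, then $\E\log\Psi(u_t)\geq-C$ for $t=T$ or for $t=T_1$.
\end{proposition}

\begin{proof}
We begin with two remarks. First, lemma~\ref{lem:approx}(a) and the bounds on $\Psi$ give a constant $C_2$ such that, for $t\in\{T,T_1\}$ and any event $F$,
\begin{equation}\label{eq:bad}
\E\big[\,|\log\Psi(u_t)|\,;F\big]\leq C_2L\sqrt{\P(F)} .
\end{equation}
It is therefore enough to show that $\Psi(u_t)\geq c$ outside an event of probability $O(L^{-2})$. We fix $\varepsilon\leq\frac14$ with $C_2\sqrt{2\varepsilon}\leq\gamma/4$, and use this value in lemma~\ref{lem:add}.

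Second, the hypothesis of lemma~\ref{lem:add} holds. Indeed $|u_0|_2\leq N^\gamma$. Let $x_1\geq x_2\geq\cdots$ be the numbers $|u^i_0|^p$ in decreasing order. For $N^\gamma\leq k\leq N^{1-3\gamma}$, the weights equal to $x_k$ on the first $k$ neurons are admissible, so $x_k\leq1/k$. Hence
\[
R'^2\leq\sum_{k>|S|}k^{-2/p}+N\lfloor N^{1-3\gamma}\rfloor^{-2/p}\leq N^{-1/2+o(1)}.
\]

Either $|u_0|_2^p=N^\gamma$, or there are admissible weights with $\sum_ia_i=1$. We distinguish three cases.

\medskip
\noindent{\it Case 1: $|u_0|_2^p=N^\gamma$.}
Then $R_0^2=|u_0|_2^2-R'^2\geq|u_0|_2^2/2$, so $H\geq N^\gamma/2$ on $E_0$. By lemma~\ref{lem:add}, $\log\Psi(u_T)\geq\gamma L/2$ with probability at least $1-2\varepsilon$. By~\eqref{eq:bad} and the choice of $\varepsilon$, we get $\E\log\Psi(u_T)\geq0$.

\medskip
In the two remaining cases we write $Z^i_n=|\xi^i_n|^p/|u^i_0|^p$ when $a_i>0$. These processes are independent, and $a_iZ^i_n\leq|\xi^i_n|^p$.

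\medskip
\noindent{\it Case 2: the set $I=\{i:0<a_i\leq N^{-3\gamma}\}$ carries at least half of the weight.}
For $i\in I$ let
\[
b_i=a_iZ^i_{T_1}\one_{Z^i_{T_1}\leq N^\gamma}\leq N^{-2\gamma}.
\]
By~\eqref{eq:normalized}, $\E b_i\geq a_i(c-N^{-\gamma}e^{C_0T_1})\geq ca_i/2$. Chebyshev's inequality gives $\sum_{i\in I}b_i\geq c$ outside an event of probability $O(N^{-2\gamma})$. By lemma~\ref{lem:approx}(b),
\[
\E\sum_{i\in I}|u^i_{T_1}-\xi^i_{T_1}|\leq N^{1-3\gamma}\,N^{\gamma/2}\,N^{\gamma-1}=N^{-3\gamma/2}.
\]
So~\eqref{eq:stable}, with $z=\xi_{T_1}$, gives $\Gamma(u_{T_1})\geq c$ outside an event of probability $O(N^{-\gamma})$.

\medskip
\noindent{\it Case 3: the set $I=\{j:a_j>N^{-3\gamma}\}$ carries at least half of the weight.}
This is where the factor $\log L$ is gained. A receiver has $|u^i_0|^p\leq1/|S|<N^{-3\gamma}$, so $I\subset S$. Fix $r\in[L^{-1/2},L^{-1/4}]$. For $j\in I$, let $\tau^j$ be the first $n$ with $a_jZ^j_n>r$. Since $N^{\gamma/2}\leq r/a_j\leq N^{3\gamma}$, parts (b) and (c) of lemma~\ref{lem:excursions} and~\eqref{eq:gamma} give
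\[
\pi_n:=\sum_{j\in I}\P(\tau^j=n)\leq\frac C{r\sqrt L}\leq C,\qquad\sum_{n<T_0}\pi_n\geq\frac cr .
\]
Let $O_r$ be the number of times $n<T_0$ that equal at least one of the $\tau^j$. At each such time $R_n^p>r$. By independence,
\[
\E O_r\geq\sum_{n<T_0}(1-e^{-\pi_n})\geq\frac cr .
\]
When balls are thrown independently into bins, with arbitrary laws, the indicators of the occupied bins are negatively associated and satisfy the Chernoff bounds~\cite{DR}. Hence
\[
\P(O_r\leq\E O_r/2)\leq e^{-\E O_r/8}\leq e^{-cL^{1/4}}.
\]

We apply this to all powers of two in $[L^{-1/2},L^{-1/4}]$, whose number is of order $\log L$. Put $h_n=R_n^p\wedge L^{-1/4}$. Outside an event of probability $O(L^{-2})$,
\[
\sum_{n<T_0}h_n\geq\sum_r\frac r2\,O_r\geq c\log L .
\]
It remains to insert the events $E_n$. The variable $s_n=L^{1/4}h_n\in[0,1]$ is $\G_n$-measurable and $\P(E_n\,|\,\G_n)\geq\frac12$. So $\E[e^{-s_n\one_{E_n}}\,|\,\G_n]\leq e^{-s_n/4}$, and
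\[
\E\exp\Big(\sum_{n<T_0}s_n\big(\tfrac14-\one_{E_n}\big)\Big)\leq1 .
\]
By Markov's inequality, $H\geq\frac14\sum_{n<T_0}h_n-1$ outside an event of probability at most $e^{-L^{1/4}}$. Altogether $H\geq c\log L$ with probability $1-O(L^{-2})$. Lemma~\ref{lem:add} then gives $\Gamma(u_T)\geq c$ with probability $1-O(L^{-2})$.
\end{proof}

We can now conclude. Start from any $u_0\neq0$, and define integer stopping times $0=t_0<t_1<\cdots$ by letting $t_{k+1}-t_k$ be whichever of $T$ and $T_1$ gives the larger conditional mean of $\log\Psi(u_{t_{k+1}})$. By proposition~\ref{prop:step}, homogeneity and the strong Markov property, the increments of $\log\Psi(u_{t_k})$ have conditional mean at least $-C$. They have bounded second moments by lemma~\ref{lem:approx}(a). The strong law for martingales gives $\liminf_kk^{-1}\log\Psi(u_{t_k})\geq-C$ almost surely. Since $t_k\geq ckL$ and $\Psi(u)\leq N|u|_2^p$, we obtain $\lambda_N\geq-C/L$. Together with section~\ref{sec:upper}, this proves~\eqref{eq:main} and theorem~\ref{thm:main}. \qed

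\end{document}
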